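# Learning to Bootstrap: Valid Resampling through a Pooling Bottleneck

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the nonparametric bootstrap for neural estimators trained on simulated tasks. Resamples contain ties, and accuracy on tie-free training data does not imply bootstrap consistency. We ask whether adding resamples to the training set restores it. The answer depends on the number $B$ of bits that the estimator pools across its $n$ observations. In regular parametric models with continuous observations, and for $B\ge C\log n$, the risk minimizers are bootstrap consistent if and only if $B=o(n)$. When $B/n\to\infty$, they learn to discard duplicates, and the bootstrap variance is too small by the factor $e-1$ in every such model. The threshold comes from an information inequality. A resample holds the Fisher information of about $(1-1/e)n$ observations, but an adaptively pooled summary of $o(n)$ bits retains that of at most $(1/2+o(1))n$. For Residual Recurrent Deep Sets trained with resamples, we obtain bootstrap consistency without a stability assumption, for pooled dimensions up to $o(n/\log^2n)$. We also show that an efficient estimator with $B=o(n)$ has a Wasserstein-consistent bootstrap exactly when resampling asymptotically doubles its mean squared error.

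## 1 Introduction

A neural estimator is fitted once to simulated parameter–dataset pairs and can then be evaluated cheaply on any dataset. This makes the bootstrap (Efron, 1979) an attractive way to assess its uncertainty, since each replicate costs one forward pass. However, a resample of continuous data is unlike any training dataset, because more than a third of its entries are repeats. The training loss does not constrain the network on such inputs.

Li and Yang (2026) meet this difficulty in their analysis of *Residual Recurrent Deep Sets* (RRDS), which refine an estimate through repeated mean pooling. They prove that a trained RRDS network is asymptotically equivalent to the maximum likelihood estimator (MLE). Their bootstrap guarantee, Corollary C.2(b), assumes in addition that the trained blocks have Lipschitz constants bounded independently of $n$. It concerns one refinement and a fixed pooled dimension. The Lipschitz bounds are a hypothesis about the outcome of training, and the training procedure does not enforce them.

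A natural remedy is to show the network resamples during training. Given a parameter $\theta$, a simulated dataset $X$ and a resample $X^*$ of it, we minimize
$$
\overline{\mathcal R}(F)=\mathbb E\|F(X)-\theta\|^2+\mathbb E\|F(X^*)-\theta\|^2. \tag{1}
$$
This requires no likelihood and no further calls to the simulator. Does it produce a valid bootstrap?

Decision theory suggests that it does not. Repeated values say nothing new about $\theta$, so the Bayes rule for (1) deletes them. That rule varies too little between resamples, and its nominal 95% bootstrap intervals have limiting coverage of about 86.5%. Thus the usual strategy of proving that a network approximates its Bayes rule would establish the failure of the bootstrap.

We show that the remedy nevertheless works for narrow networks, because they cannot delete duplicates. Among rules that pool $B\ge C\log n$ bits in total, over any number of rounds, the largest possible improvement on the MLE in (1) has exact order $\min(B,n)/n^2$. For $B=o(n)$, minimizing (1) forces a rule to agree with the MLE on both samples and resamples. For $B$ of order $n$ or more, it forces the bootstrap to fail. In particular, the same training procedure gives valid intervals for one polynomial-size ReLU architecture and invalid intervals for a wider one that has smaller risk.

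The proof uses communication complexity. Two parties holding random halves of a resample can compute a pooled summary by exchanging partial sums. We express the benefit of deleting duplicates as an inner product between their halves, about which a short conversation reveals little. Appendix A discusses the closest earlier work.

**Notation.** We write $[n]=\{1,\dots,n\}$, $y_+=\max(y,0)$, $y_-=(-y)_+$ and $Pf=\int f\,dP$. The norm $\|\cdot\|$ is Euclidean, and $\|Y\|_{L^q}=(\mathbb E\|Y\|^q)^{1/q}$. The bounded Lipschitz and quadratic Wasserstein distances are $d_{\rm BL}$ and $d_2$. Shannon entropy is denoted by $\mathrm{Ent}$. Unless stated otherwise, $n\ge2$, and positive constants $c,C$ depend only on the model, the working parameter set and the task distribution.

**Organization of the paper.** Section 2 defines the training problem and the pooling budget. Section 3 states the results, and Section 4 discusses their scope. The appendices contain the related literature and all proofs.

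## 2 Meta Learning with Bootstrap Resamples

### 2.1 Meta learning formulation

Let $\mathcal X\subset\mathbb R^{d_X}$ be compact, and let $\Theta_0\subset\mathbb R^d$ be compact and convex with nonempty interior. For $\theta$ in an open set $O\supset\Theta_0$, the law $P_\theta$ has a positive density $p_\theta$ with respect to a finite measure $\nu$ on $\mathcal X$. Write $s_\theta$ for the score, $I(\theta)$ for the Fisher information, and $\psi_\theta=I(\theta)^{-1}s_\theta$. The MLE $\widehat\theta$ is a measurable maximizer of the likelihood over $\Theta_0$.

The first two assumptions are those of Li and Yang (2026). The third is needed only for the converse results.

**Assumption A1 (Regular model).** *For some $r\ge2$, the map $(x,\theta)\mapsto\log p_\theta(x)$ extends to a $C^{r+1}$ function near $\mathcal X\times O$. For some bounded measurable $T:\mathcal X\to\mathbb R^d$, the map $\mu(\theta)=P_\theta T$ is injective on $O$ with nonsingular Jacobian.*

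**Assumption A2 (Task distribution).** *The density $\pi$ is $C^1$ on $\mathbb R^d$, is compactly supported in the interior of $\Theta_0$, and satisfies $\int\|\nabla\log\pi\|^2\pi<\infty$.*

**Assumption A3 (Continuous observations).** *The measure $\nu$ has no atoms.*

A task consists of $\theta\sim\pi$, an i.i.d. sample $X=(X_1,\dots,X_n)$ from $P_\theta$, and a resample $X^*$ of size $n$ drawn from $X$ with replacement. A *rule* is a measurable map $F:\mathcal X^n\to\Theta_0$. With $X^{(0)}=X$ and $X^{(1)}=X^*$, define
$$
\mathcal R_j(F)=\mathbb E\|F(X^{(j)})-\theta\|^2,\qquad
\delta_j(F)^2=\mathbb E\|F(X^{(j)})-\widehat\theta(X^{(j)})\|^2 .
$$
Then $\overline{\mathcal R}=\mathcal R_0+\mathcal R_1$. We put $\Delta=\delta_0^2+\delta_1^2$ and $V=\mathbb E\operatorname{tr}I(\theta)^{-1}$.

Let $\mathcal L_F$ be the law of $\sqrt n\{F(X)-\theta\}$ given $\theta$. Let $\mathcal L_F^*$ be the law of $\sqrt n\{F(X^*)-F(X)\}$ given $X$. A sequence of rules $F_n$ is *efficient* if $n\delta_0(F_n)^2\to0$. It is *bootstrap consistent* if $d_{\rm BL}(\mathcal L^*_{F_n},\mathcal L_{F_n})\to0$ in probability. We also use
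$$
\mathcal E(F;\sigma^2)=\mathbb E\,d_2^2\big(\mathcal L_F^*,\ \mathcal N\{0,\sigma^2I(\theta)^{-1}\}\big).
$$
For an efficient sequence, $\mathcal L_{F_n}$ approaches $\mathcal N\{0,I(\theta)^{-1}\}$, so $\mathcal E(F_n;1)\to0$ implies bootstrap consistency.

### 2.2 Pooling budgets and residual recurrent deep sets

**Definition (Pooling budget).** *Let $(\mathbb G_k,\oplus)$, $k=0,\dots,R$, be finite commutative monoids with $\sum_k\log_2|\mathbb G_k|\le B$. A $B$-bit summary of a dataset $x$ is a vector $U=(U_0,\dots,U_R)$ given by*
$$
U_k=\bigoplus_i\varphi_k(x_i,U_0,\dots,U_{k-1})\in\mathbb G_k,
$$
*where the encoders $\varphi_k$ are arbitrary measurable maps. The class $\mathcal P_n(B)$ consists of the rules that are uniformly within $n^{-2}$ of a function of some $B$-bit summary.*

Sums in fixed-point arithmetic and maxima are examples. Only the pooled vectors are charged to the budget. The encoders, the decoder and the number of rounds are unrestricted.

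An RRDS network has ReLU blocks $\phi_0,\rho_0,\phi,\rho$ and computes
$$
z^{(0)}=\rho_0\Big(\frac1n\sum_i\phi_0(x_i)\Big),\qquad
z^{(k)}=z^{(k-1)}+\rho\Big(\frac1n\sum_i\phi(x_i,z^{(k-1)}),\,z^{(k-1)}\Big)
$$
for $k\in[R]$. Its output is the Euclidean projection, denoted by $\operatorname{proj}$, of the first $d$ coordinates of $z^{(R)}$ onto $\Theta_0$. The case $R=0$ is Deep Sets (Zaheer et al., 2017).

Let $d_u$ be the dimension of the pooled vectors and $L$ the unrolled number of affine layers. Let $W$ count the coefficients of the four blocks, whether trainable or fixed. An *RRDS class* $\mathcal F$ is a set of networks with a common architecture and all coefficients in $[-\Gamma,\Gamma]$, where $\Gamma\ge1$. Put $\Lambda=L\log(eW\Gamma)$.

**Proposition 1 (Pooling budget of RRDS).** *Every RRDS class satisfies $\mathcal F\subseteq\mathcal P_n(B)$ with*
$$
B=C(R+1)d_u(\Lambda+\log n).
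$$
*For every $M\ge1$, it has a $1/M$-net in the uniform norm of log cardinality at most $CW\{\Lambda+\log(eM)\}$.*

For each $\varepsilon\in(0,1)$, Li and Yang (2026, Theorem 1 and Lemma E.3) construct an RRDS network $\widetilde F_\varepsilon$ that approximates a one-step estimator. Its blocks do not depend on $n$, and it has
$$
R=1,\quad d_u=d,\quad L\le C\log(e/\varepsilon),\quad W\le C\varepsilon^{-(d_X+d)/r}\log(e/\varepsilon),\quad \Gamma\le C\varepsilon^{-C}.
$$

### 2.3 Meta training

We draw $M$ independent tasks $(\theta,X,X^*)$. The trained network $\widehat F\in\mathcal F$ minimizes the empirical version of (1) over $\mathcal F$ up to an additive error $\varepsilon_{\rm opt}$. Quantities such as $\Delta(\widehat F)$ refer to a new task, with the training data held fixed.

## 3 Theoretical Guarantees

Assumptions A1 and A2 are in force throughout this section, except in Theorem 1, which needs no model.

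### 3.1 Training on samples alone

We first explain why the training objective must change. One extra pooled coordinate lets a network react to a tie without visibly changing its behavior on simulated samples.

**Proposition 2 (Accuracy does not imply bootstrap consistency).** *Suppose that, on some open interval, the first coordinate of $X_1$ has a Lebesgue density bounded above and away from zero, uniformly over $\Theta_0$. Let $n^{-1}\le\varepsilon_n=o(n^{-1/2})$ and fix $q>1$. Adding one pooled coordinate, one state coordinate and $O(\log n)$ coefficients of size $O(n^q)$ to $\widetilde F_{\varepsilon_n}$ gives networks $F_n$ such that*
$$
\mathbb P\{F_n(X)\ne\widetilde F_{\varepsilon_n}(X)\}=O(n^{-q}),
$$
*and $F_n$ is efficient but not bootstrap consistent.*

With $M=o(n^q)$ tasks, the two networks agree on every simulated sample with probability tending to one.

### 3.2 The information in a pooled resample

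The following inequality is the basis of the positive results.

**Theorem 1 (Information inequality for resamples).** *Let $X$ be an i.i.d. sample from any law $P$, and let $f$ be bounded and measurable with $Pf=0$. If $U$ is a $B$-bit summary of the resample $X^*$, then*
$$
\Big\|\,\mathbb E\Big[\sum_{i=1}^nf(X_i^*)-2\sum_{i=1}^nf(X_i)\ \Big|\ U\Big]\Big\|_{L^2}^2
\le C\|f\|_\infty^2(B+\log n),
$$
*where $C$ is a numerical constant.*

To interpret the bound, take $P=P_\theta$ and $f=v^\top s_\theta$ for a unit vector $v$. The score of $U$ in direction $v$ is $\mathbb E[\sum_if(X_i)\mid U]$, and $\sum_if(X_i^*)$ has variance $(2n-1)v^\top I(\theta)v$. Hence the Fisher information $I_U$ of the summary satisfies
$$
\sqrt{v^\top I_U(\theta)v}\le\sqrt{\tfrac n2\,v^\top I(\theta)v}+C\sqrt{B+\log n}.
$$
Under Assumption A3, the whole resample has information $\{1-(1-1/n)^n\}\,nI(\theta)\approx0.632\,nI(\theta)$. The MLE of the resample has asymptotic covariance $2I(\theta)^{-1}/n$. It therefore wastes information, but only information that no sublinear summary can reach. The next result expresses this in terms of risk.

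**Theorem 2 (Risk decomposition).** *Let $F\in\mathcal P_n(B)$ and $\bar B=\min(B+\log n,n)$. For $j=0,1$,*
$$
\big|\mathcal R_j(F)-\mathcal R_j(\widehat\theta)-\delta_j(F)^2\big|
\le C\Big\{\frac{\sqrt{\bar B}}n\,\delta_j(F)+\frac1{n^2}\Big\}.
$$
*Moreover, $n\mathcal R_0(\widehat\theta)\to V$ and $n\mathcal R_1(\widehat\theta)\to2V$.*

Within a sublinear budget, the MLE thus behaves like a Bayes rule: excess risk is approximately squared distance from it. In particular,
$$
\big|\overline{\mathcal R}(F)-\overline{\mathcal R}(\widehat\theta)-\Delta(F)\big|\le\tfrac14\Delta(F)+C\bar B/n^2 . \tag{2}
$$

**Corollary 1 (A criterion for bootstrap consistency).** *Let $F_n\in\mathcal P_n(B_n)$ be efficient, with $B_n=o(n)$. The following are equivalent:*

*(a) $\mathcal R_1(F_n)/\mathcal R_0(F_n)\to2$;*

*(b) $n\delta_1(F_n)^2\to0$;*

*(c) $\mathcal E(F_n;1)\to0$.*

The corollary holds however $F_n$ was trained. Condition (a) is a ratio of two validation losses, so it can be assessed by simulation without a likelihood. This single scalar controls the entire limiting bootstrap law.

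### 3.3 Guarantees for a trained network

**Theorem 3 (Meta learning with resamples).** *Let $\mathcal F$ be an RRDS class containing $\widetilde F_\varepsilon$. For $\alpha\in(0,1)$, with probability at least $1-\alpha$ over the training tasks,*
$$
\Delta(\widehat F)\le C\Big[\varepsilon^2+\frac{(R+1)d_u(\Lambda+\log n)}{n^2}
+\frac{W\{\Lambda+\log(eM)\}+\log(2/\alpha)}M+\varepsilon_{\rm opt}\Big].
$$
*Suppose that $\varepsilon=o(n^{-1/2})$, $(R+1)d_u(\Lambda+\log n)=o(n)$, and*
$$
W\{\Lambda+\log(eM)\}/M+\varepsilon_{\rm opt}=o(n^{-1}). \tag{3}
$$
*Then $n\Delta(\widehat F)\to0$ and $\mathcal E(\widehat F;1)\to0$ in probability over the training tasks.*

The class in Theorem 2 of Li and Yang (2026) has $R=1$, $d_u=d$ and $\Lambda=O(\log^2n)$. For that class, the rate conditions under which they obtain efficiency also give bootstrap consistency, once resamples enter the loss. More generally, bounded $R$, logarithmic depth and polynomial $W$ and $\Gamma$ permit any $d_u=o(n/\log^2n)$. The Lipschitz constants of the blocks may grow faster than every power of $n$.

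### 3.4 The threshold

The restriction to a sublinear budget is necessary.

**Theorem 4 (Sharp threshold).** *Suppose also that Assumption A3 holds. There is a constant $C_0$ with the following properties.*

*(a) For all sufficiently large $n$ and all $B\ge C_0\log n$,*
$$
c\,\frac{\min(B,n)}{n^2}\le\overline{\mathcal R}(\widehat\theta)-\inf_{F\in\mathcal P_n(B)}\overline{\mathcal R}(F)\le C\,\frac{\min(B,n)}{n^2}.
$$

*(b) Let $B_n\ge C_0\log n$, and let $F_n$ minimize $\overline{\mathcal R}$ over $\mathcal P_n(B_n)$ up to $o(n^{-1})$. Then $F_n$ is bootstrap consistent if and only if $B_n/n\to0$.*

*(c) If $B_n/n\to\infty$ in (b), then $F_n$ is efficient and*
$$
\mathcal E\Big(F_n;\frac1{e-1}\Big)\to0.
$$
*The same holds for every sequence that minimizes $\overline{\mathcal R}$ over all rules up to $o(n^{-1})$.*

In case (c), a nominal 95% basic or normal bootstrap interval for one coordinate has limiting coverage $2\Phi(1.96/\sqrt{e-1})-1\approx0.865$, where $\Phi$ is the standard normal distribution function. This failure occurs for trained networks of polynomial size.

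**Corollary 2 (Undercoverage of wide networks).** *Suppose that the first coordinate of $X_1$ has a Lebesgue density bounded uniformly over $\Theta_0$. There are RRDS classes with $R=0$ and with $d_u,L,W,\Gamma$ polynomial in $n$ such that, under (3), $n\delta_0(\widehat F)^2\to0$ and $\mathcal E\{\widehat F;1/(e-1)\}\to0$ in probability over the training tasks.*

## 4 Discussion

Training on resamples gives a valid bootstrap precisely when the pooling budget is too small to exploit ties. Selecting an architecture by the validation value of (1) can therefore be harmful, because that criterion favors the wide networks of Corollary 2. The ratio $\mathcal R_1/\mathcal R_0$ exposes the problem. It tends to $2$ in Theorem 3 and to $e/(e-1)\approx1.58$ in Corollary 2.

Our results have several limits. As in Li and Yang (2026), the guarantees for trained networks are averaged over a correctly specified task distribution, and the optimization error is taken as given. We have not studied whether gradient methods find the rules that delete duplicates. The threshold is exact in bits, but we do not locate it exactly in terms of the pooled dimension of ReLU networks. Finally, Theorem 1 holds for every sampling law, so it may be useful for extending Theorem 3 to task distributions that include misspecification.

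## A Related Literature

**Neural estimators and the bootstrap.** Sainsbury-Dale et al. (2024) use the bootstrap with neural Bayes estimators. The closest theoretical result is Corollary C.2 of Li and Yang (2026), described in Section 1. We use their architecture, their approximating network and their posterior score identity. Jiang et al. (2026) prove efficiency for Deep Sets of growing pooled dimension. They propose parametric and multiplier bootstraps and leave their validity open. Deep (2026) trains a network to output a sampling distribution directly.

**Bootstrap theory and ties.** Sufficient conditions for complex estimators have been based on stability (Austern and Syrgkanis, 2020), on Donsker and remainder conditions for the resampled estimator (Tang and Westling, 2024), and on reusing fitted nuisance functions (Lin and Han, 2026). We instead derive the behavior on resamples from risk minimization. Sensitivity to ties is a classical cause of bootstrap failure (Bickel et al., 1997), and Proposition 2 implements that mechanism in RRDS. The gain from keeping only distinct units goes back to Basu (1958) and Raj and Khamis (1958).

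**Communication complexity.** Indyk and Woodruff (2003) connected the counting of distinct elements to the Gap-Hamming problem, for which Chakrabarti and Regev (2012) proved a linear lower bound. For inner products of sign vectors, bounds of the type in Lemma B.3 are due to Hadar et al. (2019), building on Liu et al. (2017); see also Girish et al. (2023). The first step of our proof of that lemma is a Hilbert-space form of information-theoretic tensorization. The additional ingredients here are the Poisson splitting kernel, the treatment of its unboundedness, and the reduction from the information in a resample.

## B Proofs of the Main Results

### B.1 Overview and auxiliary lemmas

Theorem 1 follows from Lemmas B.2 and B.3. Together with the expansions in Lemma B.1, it gives Theorems 2 and 3. Lemma B.4 supplies the construction for Theorem 4. The four lemmas are proved in Appendix C.

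To treat both datasets together, let $w_i=1$ for the sample, and let $w_i$ be the number of draws of index $i$ for the resample. Put $P_w=n^{-1}\sum_iw_i\delta_{X_i}$ and $P_n=n^{-1}\sum_i\delta_{X_i}$. We write $Y=O_*(a)$ if $\|Y\|_{L^q}\le C_qa$ for every finite $q$.

**Lemma B.1 (Expansions).** *On both the sample and the resample:*

*(a) $P_w\psi_\theta=O_*(n^{-1/2})$ and $\widehat\theta-\theta=P_w\psi_\theta+O_*(n^{-1})$.*

*(b) A single rule $\widetilde\theta$, which is a function of a $C\log n$-bit summary, satisfies $\widetilde\theta-\widehat\theta=O_*(n^{-3/2})$.*

*(c) $\|\widetilde F_\varepsilon-\widehat\theta\|_{L^2}\le C(\varepsilon+n^{-1})$.*

For nonnegative integers $a,b,w$, and with $0^0=1$, define
$$
u_k(a)=(1-2^{-k})^ae^{2^{-k-1}}-1,\qquad
\kappa(a,b)=\sum_{k\ge0}2^ku_k(a)u_k(b),\qquad
h(w)=e\,\mathbf 1\{w=0\}+w-2 .
$$

**Lemma B.2 (Splitting kernel).** *We have $|\kappa(a,b)|\le4\sqrt{(1+a)(1+b)}$. If $a,b$ are independent Poisson variables of mean $1/2$, then*
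$$
\mathbb E[\kappa(a,b)\mid a]=\mathbb E[\kappa(a,b)\mid b]=0,\qquad \mathbb E[\kappa(a,b)\mid a+b]=h(a+b).
$$

**Lemma B.3 (Two-party inequality).** *Let $a_1,\dots,a_m,b_1,\dots,b_m$ be independent Poisson variables of mean $1/2$, and let $c_1,\dots,c_m\in[-1,1]$. Let $\Pi$ be a function of the vectors $(a,b)$ whose level sets are products of a set of $a$'s and a set of $b$'s. Then, for a numerical constant $C$,*
$$
\Big\|\mathbb E\Big[\sum_ic_i\kappa(a_i,b_i)\,\Big|\,\Pi\Big]\Big\|_{L^2}^2\le C\,\mathrm{Ent}(\Pi).
$$

**Lemma B.4 (Partial deletion of duplicates).** *Suppose Assumptions A1–A3 hold, and put $\gamma=2-e/(e-1)>0$. For each $\eta>0$ there is $K$ such that, for all integers $K\le m\le n$, some $F\in\mathcal P_n\{K(m+\log n)\}$ satisfies*
$$
\overline{\mathcal R}(F)\le\overline{\mathcal R}(\widehat\theta)-(\gamma-\eta)Vm/n^2.
$$

### B.2 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* We follow the unrolled computation in the maximum norm. An affine layer multiplies a bound on the differences, or a bound of at least one on the magnitudes, by at most $W\Gamma$. Averaging and ReLU increase neither, and a residual addition at most doubles both. Put $A=(2W\Gamma)^L$. Since $R\le L$, every activation is at most $CA$ in magnitude. A perturbation of size $\eta$ at any layer changes later values by at most $A\eta$.

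Round each encoder output toward zero to a multiple of $\eta=\{\sqrt d(R+1)An^2\}^{-1}$. This preserves the magnitude bound and changes the output by at most $n^{-2}$. Each pooled coordinate is now determined by an integer sum of magnitude at most $CnA/\eta$. Addition modulo an integer exceeding twice that bound computes the sum exactly. There are $(R+1)d_u$ such coordinates, which gives the budget.

Changing every coefficient by at most $\eta'$ introduces an error of at most $CWA\eta'$ in each layer. The output then changes by at most $CLWA^2\eta'$. A grid on $[-\Gamma,\Gamma]^W$ gives the covering bound. ∎

*Proof of Proposition 2.* Let $y_0$ lie in the given interval. For an observation $x$ with first coordinate $y$, put $\tau(x)=(1-n|y-y_0|)_+$. At initialization, use the extra coordinates to store $H=\sum_i\tau(x_i)$. In the refinement, pool
$$
\chi(x,H)=\min\{\tau(x),\ (1-n^q|2\tau(x)-H|)_+\},
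$$
and add $n^{-1/4}\sum_i\chi(x_i,H)$ to the first state coordinate. This takes a bounded number of ReLU gates and $O(\log n)$ identity connections.

On the sample, $\chi(X_i,H)\ne0$ requires $\tau(X_i)>0$ and $|\tau(X_i)-\sum_{l\ne i}\tau(X_l)|<n^{-q}$. Given the other observations, this confines the first coordinate of $X_i$ to a set of length at most $4n^{-1-q}$. A union bound gives the stated probability. Efficiency follows from Lemma B.1(c), since $q>1$ and $\Theta_0$ is bounded.

Consider the event that exactly one index has $\tau(X_i)>0$, and that this index has $\tau(X_i)\ge1/2$ and is drawn twice. Its probability is bounded away from zero. On this event the shift on the resample lies in $[n^{-1/4},2n^{-1/4}]$. By Lemma B.1, $\widetilde F_{\varepsilon_n}(X^{(j)})-\theta=O_P(n^{-1/2})$, so the output projection is inactive with probability tending to one. Hence $\sqrt n\{F_n(X^*)-F_n(X)\}$ is not tight. It would be tight if the efficient sequence $F_n$ were bootstrap consistent. ∎

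### B.3 Proof of Theorem 1

Assume $\|f\|_\infty\le1$, and let $w$ be the resampling multiplicities.

**Step 1: The observations left out.** The summary is determined by $w$ and the $X_i$ with $w_i>0$. Given these, the remaining $f(X_i)$ have mean zero. Therefore
$$
\mathbb E\Big[\sum_i(w_i-2)f(X_i)\,\Big|\,U\Big]=\mathbb E\Big[\sum_ih(w_i)f(X_i)\,\Big|\,U\Big].
$$
By Jensen's inequality, we may condition the right side also on $X$. Fix $X$ and put $c_i=f(X_i)$. Split $[n]$ into two sets of size at most $2n/3$. For either set $\mathcal G$, it suffices to bound $\|\mathbb E[Y\mid U]\|_{L^2}^2$, where $Y=\sum_{i\in\mathcal G}c_ih(w_i)$.

**Step 2: Poisson multiplicities.** Under an auxiliary law $\mathbb P'$, let $a_i,b_i$, $i\in\mathcal G$, be independent Poisson variables of mean $1/2$. Put $w_i=a_i+b_i$ on $\mathcal G$ and $N=\sum_{\mathcal G}w_i$. Independently, let $\xi=(\xi_1,\dots,\xi_n)$ be i.i.d. uniform on $[n]\setminus\mathcal G$. For $i\notin\mathcal G$, let $w_i$ count the occurrences of $i$ among the first $(n-N)_+$ entries of $\xi$.

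Reweight $\mathbb P'$ by
$$
\frac{\Pr\{\mathrm{Poi}(n-|\mathcal G|)=n-N\}}{\Pr\{\mathrm{Poi}(n)=n\}} .
$$
This makes $N$ binomial with parameters $(n,|\mathcal G|/n)$ and preserves all conditional laws given $N$. Hence it gives $w$ the multinomial law of the bootstrap.

Since $n-|\mathcal G|\ge n/3$, Stirling's formula bounds the weight by $e\sqrt{3/(2\pi)}<2$. Conditional expectations given $(U,N,\xi)$ agree under the two laws. Thus
$$
\mathbb E\big(\mathbb E[Y\mid U]\big)^2\le2\,\mathbb E'\big(\mathbb E'[Y\mid U,N,\xi]\big)^2. \tag{4}
$$

**Step 3: A conversation that computes the summary.** Work under $\mathbb P'$ and fix $\xi$. One party holds $a$ and the other holds $b$. They first announce $\sum_ia_i$ and $\sum_ib_i$, which reveals $N$ and the multiplicities outside $\mathcal G$. In round $k$, each announces the $\oplus$-sum of $\varphi_k(X_i,U_0,\dots,U_{k-1})$ over its own copies of the observations. Both then know $U_k$.

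Let $\Pi$ be the transcript. Its value fixes all encoders used, and each announcement then constrains only $a$ or only $b$. Its level sets are therefore products. A nonnegative integer variable of mean at most $n$ has entropy at most $\log\{e(n+1)\}$, so
$$
\mathrm{Ent}(\Pi)\le2B\log2+2\log\{e(n+1)\}.
$$

Put $Z=\sum_{\mathcal G}c_i\kappa(a_i,b_i)$. Lemma B.2 gives $Y=\mathbb E'[Z\mid a+b]$. The pair $(U,N)$ is a function of $a+b$, and it is also a function of $\Pi$. Hence
$$
\mathbb E'[Y\mid U,N]=\mathbb E'[Z\mid U,N]=\mathbb E'\big[\mathbb E'[Z\mid\Pi]\ \big|\ U,N\big].
$$
Jensen's inequality and Lemma B.3 bound the second moment by $C(B+\log n)$. Averaging over $\xi$ in (4) completes the proof. ∎

### B.4 Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Fix $j$ and evaluate all rules on $X^{(j)}$. By concatenation, there is a summary $U$ with at most $B+C\log n$ bits that determines both $\widetilde\theta$ and a rule $F'$ within $n^{-2}$ of $F$.

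Put $S=\sum_is_\theta(X_i)$ and $S_w=\sum_iw_is_\theta(X_i)$. Lemma B.1 and the Lipschitz continuity of $I^{-1}$ give
$$
\widetilde\theta-\theta=n^{-1}I(\widetilde\theta)^{-1}S_w+O_*(n^{-1}).
$$
The gradient of $\pi(\theta)\prod_ip_\theta(X_i)$ integrates to zero over $\theta$. Since resampling does not involve $\theta$, this gives $\mathbb E[S+\nabla\log\pi(\theta)\mid X,X^*]=0$. Assumption A2 then yields $\|\mathbb E[S\mid U]\|_{L^2}\le C$.

For $j=0$ we have $S_w=S$. For $j=1$, apply Theorem 1 to each coordinate, conditionally on $\theta$:
$$
\|\mathbb E[S_w-2S\mid U]\|_{L^2}\le\|\mathbb E[S_w-2S\mid U,\theta]\|_{L^2}\le C\sqrt{B+\log n}.
$$
The matrix $I(\widetilde\theta)^{-1}$ is a bounded function of $U$. Using also $\|\widetilde\theta-\theta\|_{L^2}\le Cn^{-1/2}$, we obtain in both cases
$$
\|\mathbb E[\widetilde\theta-\theta\mid U]\|_{L^2}\le C\sqrt{\bar B}/n .
$$

Now expand the square:
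$$
\mathcal R_j(F')-\mathcal R_j(\widetilde\theta)-\|F'-\widetilde\theta\|_{L^2}^2
=2\,\mathbb E\big\langle F'-\widetilde\theta,\ \mathbb E[\widetilde\theta-\theta\mid U]\big\rangle .
$$
Replacing $F'$ by $F$ and $\widetilde\theta$ by $\widehat\theta$ changes each risk by $O(n^{-2})$. Also, $\|F'-\widetilde\theta\|_{L^2}=\delta_j(F)+O(n^{-3/2})$. Cauchy–Schwarz and $\bar B\le n$ give the inequality.

The limits follow from Lemma B.1(a), because $\mathbb E\sum_iw_i^2$ equals $n$ for the sample and $2n-1$ for the resample. ∎

We record two further consequences. First, the argument for $j=0$ remains valid with $U$ replaced by $X$. It recovers Proposition C.1 of Li and Yang (2026) in the form
$$
\|\mathbb E[\theta\mid X]-\widehat\theta\|_{L^2}+\|\mathbb E[\theta\mid X]-\theta-P_n\psi_\theta\|_{L^2}\le C/n. \tag{5}
$$
By boundedness, this also holds for $n=1$.

Second, Lemma B.1(a) shows that $\sqrt n\{F(X^*)-F(X)\}$ differs from $\sqrt n(P_w-P_n)\psi_\theta$ by at most $\sqrt{2n\Delta(F)}+Cn^{-1/2}$ in $L^2$. The conditional law of the latter converges almost surely to $\mathcal N\{0,I(\theta)^{-1}\}$, by the bootstrap central limit theorem for means (Bickel and Freedman, 1981). Its conditional second moments are bounded and converge as well. Therefore, uniformly over rules,
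$$
\mathcal E(F;1)^{1/2}\le\sqrt{2n\Delta(F)}+o(1). \tag{6}
$$

*Proof of Corollary 1.* Efficiency gives $n\mathcal R_0(F_n)\to V$. Thus (a) says that $n\{\mathcal R_1(F_n)-\mathcal R_1(\widehat\theta)\}\to0$, which is equivalent to (b) by Theorem 2. By (6), (b) implies (c).

Put
$$
Y_n=\sqrt n\{F_n(X)-\theta\},\qquad Z_n=\sqrt n\{F_n(X^*)-F_n(X)\}. \tag{7}
$$
The distance $d_2$ bounds differences of means and of root mean squared norms. So (c) gives $\mathbb E[Z_n\mid\theta,X]\to0$ in $L^2$ and $\mathbb E\|Z_n\|^2\to V$. Consequently $n\mathcal R_1(F_n)=\mathbb E\|Y_n+Z_n\|^2\to2V$, which is (a). ∎

### B.5 Proof of Theorem 3

The class need not approximate the Bayes rule for (1), so we center the loss at the MLE. Let
$$
\ell_F=\sum_{j=0}^1\big\{\|F(X^{(j)})-\theta\|^2-\|\widehat\theta(X^{(j)})-\theta\|^2\big\},
$$
and let $\widehat\ell_F$ be its average over the training tasks. Since $\Theta_0$ is bounded, $|\ell_F|\le C$ and $\mathbb E\ell_F^2\le C\Delta(F)$. By Bernstein's inequality, with probability at least $1-2e^{-t}$,
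$$
|\widehat\ell_F-\mathbb E\ell_F|\le\tfrac14\Delta(F)+Ct/M .
$$
Take a union bound over the net of Proposition 1, with $t=CW\{\Lambda+\log(eM)\}+\log(2/\alpha)$. Both $\ell_F$ and $\Delta(F)$ are Lipschitz in $F$ for the uniform norm. Combining with (2), with probability at least $1-\alpha$,
$$
|\widehat\ell_F-\Delta(F)|\le\tfrac12\Delta(F)+C(t/M+B/n^2)\qquad\text{for all }F\in\mathcal F,
$$
where $B$ is the budget in Proposition 1. Since $\widehat\ell_{\widehat F}\le\widehat\ell_{\widetilde F_\varepsilon}+\varepsilon_{\rm opt}$, it follows that
$$
\Delta(\widehat F)\le3\Delta(\widetilde F_\varepsilon)+C(t/M+B/n^2)+2\varepsilon_{\rm opt}.
$$
Lemma B.1(c) gives the stated bound, and (6) gives the limits. ∎

### B.6 Proofs of Theorem 4 and Corollary 2

*Proof of Theorem 4.* We divide the proof into three steps.

**Step 1: The gain over the MLE.** Take $K$ from Lemma B.4 with $\eta=\gamma/2$, and set $C_0=2K$. The choice $m=\min\{n,\lfloor B/(2K)\rfloor\}$ gives the lower bound in (a). The upper bound follows from (2).

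Suppose $B_n=o(n)$. Part (a) gives $\overline{\mathcal R}(F_n)\le\overline{\mathcal R}(\widehat\theta)+o(n^{-1})$, so $n\Delta(F_n)\to0$ by (2). With (6), this proves sufficiency in (b).

**Step 2: The unrestricted minimizer.** Let $F^\circ(x)$ be the posterior mean obtained by treating the distinct values of $x$ as an i.i.d. sample. Under Assumption A3, the $X_i$ are almost surely distinct. Given the resampling indices, $X^*$ is equivalent to the i.i.d. sample $(X_i:w_i>0)$. Hence $F^\circ(X^{(j)})=\mathbb E[\theta\mid X^{(j)}]$ for both $j$, and every rule satisfies
$$
\overline{\mathcal R}(F)-\overline{\mathcal R}(F^\circ)=\sum_{j=0}^1\mathbb E\|F(X^{(j)})-F^\circ(X^{(j)})\|^2. \tag{8}
$$

Let $D=\#\{i:w_i>0\}$ for the resample. The bounded differences inequality shows that $D/n$ concentrates exponentially around $1-1/e$. Thus $\mathbb ED^{-2}\le Cn^{-2}$ and $n\mathbb ED^{-1}\to e/(e-1)$. Applying (5) at sample size $D$ gives
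$$
\Big\|F^\circ(X^*)-\theta-\frac1D\sum_{w_i>0}\psi_\theta(X_i)\Big\|_{L^2}\le\frac Cn .
$$
It follows that $n\overline{\mathcal R}(F^\circ)\to V+Ve/(e-1)=(3-\gamma)V$.

It also follows that $\sqrt n\{F^\circ(X^*)-F^\circ(X)\}$ is within $o(1)$ in $L^2$ of
$$
\sqrt n\Big\{\frac1D\sum_{w_i>0}\psi_\theta(X_i)-P_n\psi_\theta\Big\}.
$$
Given $(\theta,X,D)$, this is the scaled error of the mean of a simple random sample without replacement. Its covariance is $(n/D-1)$ times the sample covariance of the $\psi_\theta(X_i)$, and hence tends to $I(\theta)^{-1}/(e-1)$. The values are bounded and the sampling fraction tends to a limit in $(0,1)$, so the finite-population central limit theorem applies (Hájek, 1960). Given $(\theta,X)$, the second moments are bounded and converge. Therefore $\mathcal E\{F^\circ;1/(e-1)\}\to0$. The rule $F^\circ$ is efficient by (5).

By (8), both conclusions pass to every sequence with risk $\overline{\mathcal R}(F^\circ)+o(n^{-1})$. If $B_n/n\to\infty$, Lemma B.4 with $m=n$ and arbitrary $\eta$ shows that $F_n$ is such a sequence. This proves (c).

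**Step 3: Failure at every linear budget.** Suppose that $B_n/n$ is bounded away from zero along a subsequence, to which we restrict. By (a), $\limsup n\overline{\mathcal R}(F_n)<3V$. Since $n\mathcal R_0(F_n)\ge n\mathcal R_0(F^\circ)\to V$, the variables in (7) satisfy
$$
\limsup\mathbb E\|Y_n+Z_n\|^2<2V,\qquad \sup_n\mathbb E\|Y_n\|^2<\infty. \tag{9}
$$

Put $G_n=\sqrt nP_n\psi_\theta$. Let $(Y_n',G_n')$ be a copy of $(Y_n,G_n)$ computed from a second, conditionally independent sample with the same $\theta$. Along a further subsequence, $(Y_n+Y_n',G_n+G_n')$ converges in law to some $(Y,G)$.

By (5), $G_n$ is within $o(1)$ in $L^2$ of $\sqrt n\{F^\circ(X)-\theta\}$, which is orthogonal to every function of $X$. Hence $\mathbb E\langle Y_n,G_n\rangle\to V$. Also $\mathbb E\langle Y_n',G_n\rangle=0$, because $G_n$ is centered given $\theta$. Since $G_n$ is bounded in $L^4$ and $Y_n$ in $L^2$, the relevant products are uniformly integrable. We obtain $\mathbb E\langle Y,G\rangle=\mathbb E\|G\|^2=2V$, and so $\mathbb E\|Y\|^2\ge2V$.

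For every bounded Lipschitz $g$, conditioning on $(\theta,X)$ gives
$$
|\mathbb Eg(Y_n+Z_n)-\mathbb Eg(Y_n+Y_n')|\le C_g\,\mathbb E\,d_{\rm BL}(\mathcal L^*_{F_n},\mathcal L_{F_n}).
$$
Bootstrap consistency would therefore make $Y_n+Z_n$ converge in law to $Y$. By Fatou's lemma, this contradicts (9). ∎

*Proof of Corollary 2.* Divide an interval containing the first coordinates of $\mathcal X$ into $n^6$ equal pieces. Let $\chi_l$ be a trapezoid function that equals the indicator of piece $l$ except within $n^{-11}$ of its endpoints. Outside an event of probability $O(n^{-4})$, the $X_i$ avoid these exceptional sets and occupy distinct pieces.

We use two exact ReLU operations. For $\chi\in\{0,1\}$ and $|y|\le A$, the product $\chi y$ equals $\max\{-A\chi,\min(A\chi,y)\}$. For an integer $N\in[n]$, the quotient $y/N$ equals $\sum_{k\le n}(1-|N-k|)_+\,y/k$, which is a sum of such products.

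Pool $\chi_l(x)$ and $\chi_l(x)x$ for all $l$. Outside the exceptional event, a decoder recovers the occupied pieces and the observation in each. It then evaluates $\widetilde F_{1/n}$ on the distinct observations. To do so, it uses $n^6$ copies of the encoders, masks the unoccupied copies, and divides by the number of occupied pieces.

This defines a network $F^\sharp$ with $R=0$ and with polynomial size and coefficients. Lemma B.1(c) and (5), at sample sizes $n$ and $D$, combine with (8) to give $\overline{\mathcal R}(F^\sharp)-\overline{\mathcal R}(F^\circ)\le Cn^{-2}$.

Take any RRDS class with this architecture that contains $F^\sharp$. Repeat Appendix B.5 with $F^\circ$ in place of $\widehat\theta$ and $F^\sharp$ in place of $\widetilde F_\varepsilon$, using the identity (8) in place of (2). Under (3), this gives $n\{\overline{\mathcal R}(\widehat F)-\overline{\mathcal R}(F^\circ)\}\to0$ in probability. Step 2 above completes the proof. ∎

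## C Proofs of the Technical Lemmas

### C.1 Expansions (Lemma B.1)

We use two facts from Li and Yang (2026), both valid under Assumption A1.

Their Lemma E.1 states that $\mu$ is $C^{r+1}$ and that $I$ is $C^r$ and positive definite. The score and its first two parameter derivatives are bounded on $\mathcal X\times\Theta_0$. Moreover, $P_\theta s_\theta=0$, $P_\theta\nabla s_\theta=-I(\theta)$, and $D_{\rm KL}(P_\theta\|P_z)\ge c\|z-\theta\|^2$ on $\Theta_0$.

The proof of their Theorem 1 gives a deterministic bound for $\widetilde F_\varepsilon$, with $T$ chosen to be a ReLU network as in their Lemma E.2. Consider any dataset with empirical measure $Q$ such that $\widehat\theta$ is interior and $\|QT-\mu(\theta)\|\le c$ for some $\theta\in\operatorname{supp}\pi$. Then $\theta^{\rm m}=\mu^{-1}(QT)$ lies in $\Theta_0$, and
$$
\|\widetilde F_\varepsilon-\widehat\theta\|\le\varepsilon+C\big\{\varepsilon+\|\theta^{\rm m}-\widehat\theta\|+\|I(\theta^{\rm m})+Q\nabla s_{\theta^{\rm m}}\|\big\}^2. \tag{10}
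$$

Define
$$
\Xi=\sup_{z\in\Theta_0}\|(P_w-P_\theta)s_z\|+\|(P_w-P_\theta)\nabla s_\theta\|+\|(P_w-P_\theta)T\| .
$$
Given $(\theta,w)$, the variable $(P_w-P_\theta)f$ is sub-Gaussian with scale $C\|f\|_\infty\|w\|/n$. The score is Lipschitz in $z$, so Dudley's inequality (Vershynin, 2018, Theorem 8.1.6) bounds each conditional $L^q$ norm of $\Xi$ by $C_q\|w\|/n$. The $w_i$ have bounded moments of every order. Thus $\Xi=O_*(n^{-1/2})$.

Maximality of $\widehat\theta$ gives
$$
c\|\widehat\theta-\theta\|^2\le D_{\rm KL}(P_\theta\|P_{\widehat\theta})\le(P_w-P_\theta)\log(p_{\widehat\theta}/p_\theta)\le\Xi\,\|\widehat\theta-\theta\|.
$$
Hence $\|\widehat\theta-\theta\|\le C\Xi$. For a small constant $c_0$, the MLE is therefore interior on the event $\{\Xi\le c_0\}$. The complement has probability $O(n^{-q})$ for every $q$, and all quantities in the lemma are bounded. We may thus work on this event.

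Taylor's formula gives $0=P_ws_{\widehat\theta}=P_ws_\theta-I(\theta)(\widehat\theta-\theta)+O(\Xi^2)$, which proves (a). The last two terms inside the braces in (10) are $O(\Xi)$. So $\|\widetilde F_\varepsilon-\widehat\theta\|\le C(\varepsilon+\Xi^2)$, which proves (c).

For (b), let a bar denote coordinatewise rounding to multiples of $n^{-2}$. Define
$$
z_0\in\arg\min_{z\in\Theta_0}\|\mu(z)-P_w\bar T\|,\qquad
z_{k+1}=\operatorname{proj}\{z_k+I(z_k)^{-1}P_w\bar s_{z_k}\},\qquad\widetilde\theta=z_2 .
$$
This uses $3d$ integer sums of magnitude $O(n^3)$, and hence $C\log n$ bits. An injective $C^1$ map with nonsingular Jacobian is bi-Lipschitz on compact sets, so $\|z_0-\widehat\theta\|\le C(\Xi+n^{-2})$. Expanding $P_ws_{z_k}$ about $\widehat\theta$ gives
$$
\|z_{k+1}-\widehat\theta\|\le C(\Xi+\|z_k-\widehat\theta\|)\,\|z_k-\widehat\theta\|+Cn^{-2}.
$$
Two applications yield $z_2-\widehat\theta=O_*(n^{-3/2})$. ∎

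### C.2 Splitting kernel (Lemma B.2)

For $\rho=2^{-k}$ we have $(1-\rho)^a-1\le u_k(a)\le e^{\rho/2}-1\le\rho$. Hence $|u_k(a)|\le\min\{1,2^{-k}(1+a)\}$. Splitting the sum at $2^k=1+a$ gives
$$
\sum_k2^ku_k(a)^2\le4(1+a).
$$
Cauchy–Schwarz gives the bound on $\kappa$ and justifies termwise expectations. Since $\mathbb E(1-\rho)^a=e^{-\rho/2}$, each $u_k$ is centered. This proves the first identity.

Put $v_k=(1-2^{-k})^we^{2^{-k}}-1$. Given $a+b=w$, the variable $a$ is binomial with parameters $(w,1/2)$. Therefore
$$
\mathbb E[u_k(a)u_k(b)\mid a+b=w]=v_k-2v_{k+1}.
$$
The series telescopes to $v_0-\lim_k2^kv_k=(e\mathbf 1\{w=0\}-1)-(1-w)=h(w)$. ∎

### C.3 Two-party inequality (Lemma B.3)

Write $\kappa_i=\kappa(a_i,b_i)$ and $Z=\sum_ic_i\kappa_i$. All norms in this proof are $L^2$ norms.

**Step 1: Reduction to single coordinates.** Define the orthogonal projections
$$
\mathsf A_i=\mathbb E[\,\cdot\mid\Pi,a_{\le i},b],\qquad \mathsf B_i=\mathbb E[\,\cdot\mid\Pi,a,b_{\ge i}].
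$$
The vectors $a$ and $b$ are independent given $\Pi$. Hence the two families commute, and $\mathsf A_i\mathsf B_l=\mathbb E[\,\cdot\mid\Pi,a_{\le i},b_{\ge l}]$. The projections
$$
\mathsf Q_i=(\mathsf A_i-\mathsf A_{i-1})(\mathsf B_i-\mathsf B_{i+1})
$$
are orthogonal to one another and to $\mathbb E[\,\cdot\mid\Pi]$.

The first factor of $\mathsf Q_i$ annihilates $\kappa_l$ for $l<i$, and the second does so for $l>i$. Thus $\mathsf Q_iZ=c_i\mathsf Q_i\kappa_i$. Since $\|Z\|^2=\sum_ic_i^2\|\kappa_i\|^2$, Bessel's inequality gives
$$
\|\mathbb E[Z\mid\Pi]\|^2\le\|Z\|^2-\sum_i\|\mathsf Q_iZ\|^2=\sum_ic_i^2\|\kappa_i-\mathsf Q_i\kappa_i\|^2.
$$
Because $\mathsf A_i\mathsf B_i\kappa_i=\kappa_i$, we have the orthogonal decomposition
$$
\kappa_i-\mathsf Q_i\kappa_i=\mathsf A_i\mathsf B_{i+1}\kappa_i+(\mathrm{Id}-\mathsf B_{i+1})\mathsf A_{i-1}\mathsf B_i\kappa_i .
$$
Consequently,
$$
\|\mathbb E[Z\mid\Pi]\|^2\le\sum_i\big(\|\mathsf A_i\mathsf B_{i+1}\kappa_i\|^2+\|\mathsf A_{i-1}\mathsf B_i\kappa_i\|^2\big). \tag{11}
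$$

**Step 2: The information in one coordinate.** Let $p$ be the Poisson law of mean $1/2$. Let $p_i$ be the law of $a_i$ given $(\Pi,a_{<i})$, and let $q_i$ be the law of $b_i$ given $(\Pi,b_{>i})$. Put $\alpha_i=D_{\rm KL}(p_i\|p)$ and $\beta_i=D_{\rm KL}(q_i\|p)$. By the chain rule for mutual information,
$$
\sum_i\mathbb E(\alpha_i+\beta_i)\le2\,\mathrm{Ent}(\Pi). \tag{12}
$$

Fix $i$. Given $(\Pi,a_{<i},b_{>i})$, the pair $(a_i,b_i)$ has law $p_i\otimes q_i$. Write its conditional means as $1/2+x$ and $1/2+y$. Then $x,y\ge-1/2$, and
$$
\mathbb E[xy]=\operatorname{Cov}(a_i,b_i)=0. \tag{13}
$$

By Lemma B.2, $\mathsf A_i\mathsf B_{i+1}\kappa_i=\sum_l\kappa(a_i,l)\{q_i(l)-p(l)\}$. Cauchy–Schwarz and the bound of squared Hellinger distance by relative entropy give
$$
\Big(\sum_l\sqrt{1+l}\,|q_i(l)-p(l)|\Big)^2
\le2(3+y)\sum_l\big(\sqrt{q_i(l)}-\sqrt{p(l)}\big)^2
\le2(3+y)\min(2,\beta_i).
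$$
With the bound on $\kappa$, this yields
$$
\|\mathsf A_i\mathsf B_{i+1}\kappa_i\|^2\le C\,\mathbb E\big[(1+x_+)(1+y_+)\min(1,\beta_i)\big]. \tag{14}
$$

**Step 3: Large conditional means.** The variational formula for relative entropy gives
$$
\alpha_i\ge(\tfrac12+x)\log(1+2x)-x\ge c\min(x^2,|x|),
$$
and likewise $\beta_i\ge c\min(y^2,|y|)$. Consider separately whether each of $x,y$ exceeds one. In all four cases, the integrand in (14) is at most $C(\alpha_i+\beta_i)+4(xy)_+$.

If $xy<0$, one of the two factors lies in $[-1/2,0)$. The same lower bounds then give $(xy)_-\le C(\alpha_i+\beta_i)$. By (13),
$$
\mathbb E(xy)_+=\mathbb E(xy)_-\le C\,\mathbb E(\alpha_i+\beta_i).
$$
Thus the right side of (14) is at most $C\,\mathbb E(\alpha_i+\beta_i)$. The other term in (11) is symmetric. Summing over $i$ and using (12) proves the lemma. ∎

### C.4 Partial deletion of duplicates (Lemma B.4)

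**Step 1: The rule.** Fix integers $t\ge2$ and $K\le m\le n$. By Assumption A3, we can partition $\mathcal X$ into $n^6$ cells of equal $\nu$-measure. Each has probability at most $Cn^{-6}$. Label the cells independently at random. A cell receives label $0$ with probability $1-m/n$, and otherwise a uniform label in $[Km]$. Call an observation *marked* if the label of its cell is nonzero.

For a marked observation $x_i$ in a dataset, let $N(x_i)$ be the number of observations with its label, truncated at $t$. Set
$$
\lambda=\frac{\#\{i:x_i\text{ marked}\}}{\sum_{i\text{ marked}}1/N(x_i)}\in[1,t],
$$
with $\lambda=1$ if nothing is marked. Define
$$
F(x)=\operatorname{proj}\Big\{\widetilde\theta+\frac1n\sum_{i\text{ marked}}\Big(\frac\lambda{N(x_i)}-1\Big)\psi_{\widetilde\theta}(x_i)\Big\}.
$$

The truncated counts are pooled by saturating addition and cost $Km\log_2(t+1)$ bits. In one more round, for each value of $N$ in $[t]$, pool the number of marked observations with that value and the sum of their $\psi_{\widetilde\theta}$. Round the summands to precision $n^{-2}/(t\sqrt d)$. This shows that
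$$
F\in\mathcal P_n\{Km\log_2(t+1)+C_t\log n\}.
$$
It suffices to bound the risk averaged over the labeling, since some fixed labeling then does at least as well.

**Step 2: Risk expansion.** Give index $i$ the label of the cell of $X_i$, unless an earlier sample point lies in that cell. In that case give it a fresh independent label. The index labels are i.i.d. and independent of $(\theta,X,w)$. They agree with the cell labels outside an event of probability $O(n^{-4})$, so we may use them at a cost of $O(n^{-4})$ in risk.

Fix $j\in\{0,1\}$, and let $\mathcal H$ be the set of marked indices. For $i\in\mathcal H$, let $r_i$ be $w_i$ divided by the truncated count of its label, with $r_i=0$ if $w_i=0$. Put $v_i=(\lambda r_i-w_i)\mathbf 1\{i\in\mathcal H\}$. Then $(w,v)$ is independent of $(\theta,X)$, and
$$
\sum_iv_i=0,\qquad|v_i|\le tw_i\mathbf 1\{i\in\mathcal H\}.
$$
Since $|\mathcal H|$ is binomial with mean $m$, both $\sum_i|v_i|$ and $\sum_iv_i^2$ are $O_*(m)$. Constants in this step may depend on $t$ but not on $K$.

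The correction to $\widetilde\theta$ is $\zeta(\widetilde\theta)$, where $\zeta(z)=n^{-1}\sum_iv_i\psi_z(X_i)$. As the $v_i$ sum to zero, $\zeta(\theta)$ and $\nabla\zeta(\theta)$ are conditionally centered and are $O_*(\sqrt m/n)$. The second derivatives of $\zeta$ are bounded by $C\sum_i|v_i|/n$. Hence
$$
\zeta(\widetilde\theta)=\zeta(\theta)+O_*(\sqrt m\,n^{-3/2}).
$$
Projection does not increase the error. Using Lemma B.1, we obtain
$$
\begin{aligned}
\mathcal R_j(F)-\mathcal R_j(\widehat\theta)
&\le\mathbb E\big[2\langle P_w\psi_\theta,\zeta(\theta)\rangle+\|\zeta(\theta)\|^2\big]+C_t\frac{\sqrt m}{n^2}\\
&=\frac V{n^2}\,\mathbb E\sum_{i\in\mathcal H}(\lambda^2r_i^2-w_i^2)+C_t\frac{\sqrt m}{n^2}.
\end{aligned} \tag{15}
$$

**Step 3: The limiting gain.** Keep $t$ fixed and let $K\to\infty$ along any sequence with $K\le m\le n$. Let $\omega=1$ if $j=0$, and let $\omega$ be Poisson with mean one if $j=1$. Any two multiplicities converge jointly, with all moments, to independent copies of $\omega$. Thus $n^{-1}\sum_ig(w_i)\to\mathbb Eg(\omega)$ in $L^2$ whenever $|g(w)|\le w^2$.

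Given $w$, the variable $m^{-1}\sum_{\mathcal H}g(w_i)$ has mean $n^{-1}\sum_ig(w_i)$ and variance at most $(mn)^{-1}\sum_ig(w_i)^2$. It therefore has the same limit in $L^2$.

Put $g_t(w)=w/\min(w,t)$, with $g_t(0)=0$. Both $r_i$ and $g_t(w_i)$ lie in $[0,w_i]$, and they agree unless index $i$ shares its label with another index. Given that $i$ is marked, this has probability at most $1/K$, independently of $w$. Such indices contribute at most $2m/K$ to $\mathbb E\sum_{\mathcal H}w_i^2$. Consequently, in $L^1$,
$$
\frac1m\sum_{\mathcal H}r_i\to\mathbb Eg_t(\omega),\qquad\frac1m\sum_{\mathcal H}r_i^2\to\mathbb Eg_t(\omega)^2 .
$$
The bounded variable $\lambda$ tends to $1/\mathbb Eg_t(\omega)$ in probability. Hence
$$
\frac1m\,\mathbb E\sum_{\mathcal H}(\lambda^2r_i^2-w_i^2)\ \to\ \frac{\mathbb Eg_t(\omega)^2}{\{\mathbb Eg_t(\omega)\}^2}-\mathbb E\omega^2 .
$$

For $j=0$, the limit is zero. For $j=1$, dominated convergence shows that it tends to $(1-e^{-1})^{-1}-2=-\gamma$ as $t\to\infty$. Choose first $t$ and then $K$ large enough, noting that $\sqrt m\le m/\sqrt K$. Summing (15) over $j$ gives the required risk bound. Enlarging the constant in the statement to exceed $K\log_2(t+1)$ and $C_t$ gives the budget. ∎
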